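# Distributed Nash Equilibrium Seeking with Doubly Logarithmic Bit Rates: The Limits of Scalarization under Persistent Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the bit rate limits the speed of the scalarized Nash equilibrium seeking algorithm of Ren, Jiang, Wang, Liu and Ding. In that algorithm, each of $n$ agents with $d$-dimensional actions sends one quantized projection per round, along persistently exciting directions, using $\log_2\mathcal O(D)$ bits, where $D=nd$. For strongly monotone Lipschitz games, we show that one bit already gives linear convergence. We then fix the network, the condition number and the excitation constants, and allow the encoder to hold its input over an excitation window. For $2\le M\le 1+\log_2D$ levels, the best convergence factor $\gamma$ that can be guaranteed for all admissible directions satisfies $1-\gamma=\Theta(D^{-M/(M-1)})$. In the same setting, $\log_2\log_2D$ bits are necessary and sufficient for $1-\gamma=\Omega(1/D)$, up to an additive constant. For the original uniform quantizer the threshold is $\frac12\log_2D$. The lower bounds come from an exactly solved tracking game, and they also hold for almost every sequence of orthonormal bases. They concern this family of algorithms and do not cover specially designed directions.

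## 1 Introduction

In a network game, the cost of each agent depends on the actions of all agents, but an agent can talk only to its neighbors. To reach a Nash equilibrium (NE), the agents typically keep estimates of the whole action profile and combine gradient steps with consensus. Consensus-based and passivity-based dynamics of this kind appear in [2, 3], and linear convergence in discrete time is established in [4]. Their messages have dimension $D=nd$.

Two techniques shorten these messages. Quantization with a shrinking scale preserves linear convergence with finitely many bits per coordinate [5, 6, 7]. Scalarization replaces a vector by one projection onto a time-varying direction, which may be persistently exciting [8] or random [9]. Ren et al. [1] combine the two in an algorithm called PBA-TEQ. Their Theorem 3 states that, for any persistently exciting directions, a uniform quantizer with $\log_2\mathcal O(D)$ bits gives linear convergence. The convergence factor $\gamma$ in their analysis has $1-\gamma=\mathcal O(1/D)$.

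That bit rate is a sufficient condition, and the relation between bits and speed is left open in [1]. Counting arguments, as in [10, 11], do not settle it, since they are compatible with $1-\gamma$ of order $1/D$ even for one bit.

In this paper, we find this relation as a function of the dimension and the number of levels, for a fixed network, condition number and excitation constants. There are two main contributions.

- We construct a *hyperbolic quantizer* with $M$ levels and prove $1-\gamma=\Omega(D^{-M/(M-1)})$ for all persistently exciting directions. Thus $\log_2\log_2D$ bits give the order $1/D$, a second exponential reduction after that of [1]. The unmodified PBA-TEQ attains this order when $M$ is fixed or the directions run through orthonormal bases. In general we let the encoder hold its input over each excitation window.
- We prove a matching lower bound for $M\le1+\log_2D$. For the estimates decoded by the neighbors, it holds even if the levels, scales and update rules are adapted causally in any way. For the agents' own estimates, it holds for every fixed quantizer and every choice of parameters. The same method shows that the uniform quantizer of [1] reaches the order $1/D$ at $\frac12\log_2D$ bits, and no earlier.

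Several ingredients have precedents. Logarithmic spacing of levels is classical in quantized control [12]. The closest quantizer to ours is that of [7], designed for an error bound with an absolute and a relative term. It is known that $\mathcal O(\log D)$ geometric levels per coordinate compress a vector of known norm with bounded relative error [13], and the directional accuracy of scalar alphabets is studied in [14]. Our tracking game is a relative of vector balancing games [15]. To our knowledge, its solution, the exponent $M/(M-1)$, and the resulting thresholds for NE seeking are new. The greedy quantizer of [1] must also send a coordinate index, so we concentrate on scalarization.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_1$ for the $\ell_1$ norm, $\otimes$ for the Kronecker product, and $[a;b]$ for stacked columns. Time is $t=0,1,2,\dots$.

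## 2 Problem Formulation

### 2.1 The Game and the Network

There are $n\ge2$ agents. Agent $i$ has an action $x_i\in\mathbb R^d$ and a differentiable cost $f_i:\mathbb R^D\to\mathbb R$. Let $H(x)=[\nabla_1f_1(x);\dots;\nabla_nf_n(x)]$.

**Assumption 1.** $H$ is $\mu$-strongly monotone and $L$-Lipschitz, with $0<\mu\le L$.

The game then has a unique NE $x^*$, and $H(x^*)=0$.

**Assumption 2.** The communication graph is fixed, undirected and connected. Its Laplacian $\mathbf L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$.

### 2.2 Distributed Nash Equilibrium Seeking

The agents share a sequence of unit vectors $\psi(t)\in\mathbb R^D$.

**Assumption 3 (persistent excitation).** For an integer $k\ge1$, $N=kD$ and $0<\alpha_1\le k\le\alpha_2$,
$$\alpha_1I\preceq\sum_{t=T}^{T+N-1}\psi(t)\psi(t)^\top\preceq\alpha_2I,\qquad T=0,N,2N,\dots$$

We say that $\psi$ consists of *orthonormal sweeps* if $\psi(lD),\dots,\psi(lD+D-1)$ is an orthonormal basis for every $l\ge0$. Such sequences always satisfy Assumption 3. The sliding-window condition of [1] implies Assumption 3 with adjusted constants. Orthonormal sweeps satisfy that condition too, with constants $(k,\alpha_1,\alpha_2)=(2,1,3)$.

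An *$M$-level quantizer* is a function $q:\mathbb R\to\mathbb R$ that is constant on each of at most $M$ intervals partitioning $\mathbb R$. It uses $m$ bits when $M=2^m$. The uniform quantizer $q_m$ of [1] divides $[-1,1]$ into $2^m$ equal cells, returns the midpoint of the cell, and saturates outside $[-1,1]$.

Agent $i$ keeps an estimate $x^i\in\mathbb R^D$, and its neighbors decode an approximation $\sigma^i$ of it. Let $T_i$ embed $\mathbb R^d$ as the $i$-th block of $\mathbb R^D$.

**Algorithm 1.** Choose $q$, parameters $\alpha,\eta,\kappa_0,g_0>0$ and $\gamma\in(0,1)$. Put $g_t=g_0\gamma^t$ and $x^i(0)=\sigma^i(0)=0$. In round $t$, agent $i$ transmits
$$q^i(t)=q\!\left(\frac{\psi(t)^\top\big(x^i(\tau)-\sigma^i(\tau)\big)}{g_\tau}\right),$$
and the states are updated by
$$\begin{aligned}\sigma^i(t+1)&=\sigma^i(t)+\kappa_0g_\tau\,q^i(t)\,\psi(t),\\ x^i(t+1)&=x^i(t)-\alpha\sum_j\mathbf L_{ij}\sigma^j(t)-\eta\,T_i\nabla_if_i(x^i(t)).\end{aligned}\tag{1}$$
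In the *original form*, $\tau=t$. In the *held form*, $\tau=N\lfloor t/N\rfloor$.

The original form with $q=q_m$ is PBA-TEQ with the scalarization quantizer. The auxiliary variable in [1] only serves to store the Laplacian sum in (1).

### 2.3 Problem of Interest

Fix the graph and the constants $\mu,L,k,\alpha_1,\alpha_2$. A *design* consists of a form, a quantizer and the five parameters.

Let $\gamma^*(d,M)$ be the infimum of all $r>0$ for which some $M$-level design gives $\|x^i(t)-x^*\|=\mathcal O(r^t)$ for every agent, every game satisfying Assumption 1 with $\|x^*\|\le1$, and every $\psi$ satisfying Assumption 3. Let $\gamma^*_{\rm u}(d,m)$ be the same infimum over designs with $q=q_m$. We ask how these factors depend on $d$ and on the bit rate.

## 3 Communication Quantization

Subtracting $v\psi$ from an error $e$ lowers $\|e\|^2$ by $2zv-v^2$, where $z=\psi^\top e$. This suggests a scalar counterpart of the ultimate-boundedness property in [1].

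**Definition 1.** Let $0<\delta\le1$ and $\Delta\ge0$. A function $q$ has *type* $(\delta,\Delta)$ if
$$2zq(z)-q(z)^2\ge\delta z^2-\Delta\qquad\text{for }|z|\le1.\tag{2}$$

**Definition 2.** For $M\ge2$ and $h>0$, put
$$\delta_h=\frac1{\cosh^2h},\quad\Delta_h=\frac{\tanh^2h}{\sinh^2(Mh)},\quad b_j=\frac{\sinh((2j-M)h)}{\sinh(Mh)},\quad v_j=\delta_h\frac{b_{j-1}+b_j}2.$$
The *$M$-level hyperbolic quantizer* equals $v_j$ on $(b_{j-1},b_j]$ for $j=1,\dots,M$. It equals $v_1$ for $z\le b_0=-1$ and $v_M$ for $z>b_M=1$.

For $M=2$ this is a multiple of $q_1$. For every $M$ it has the best possible type.

**Lemma 1.**

(a) The hyperbolic quantizer has type $(\delta_h,\Delta_h)$.

(b) For every set $V$ of at most $M$ reals, there is $z\in[-1,1]$ such that $2zv-v^2\le\delta_hz^2-\Delta_h$ for all $v\in V$.

(c) For $0<\delta\le1/8$, the function $2\delta q_m$ has type $(\delta,\,8\delta^2/4^m)$.

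The proof is in Appendix A.

## 4 Main Results

### 4.1 Convergence Analysis

Define
$$P=\frac{50N\alpha_2}{\alpha_1},\qquad\chi=\frac{24nL^2\lambda_n}{\mu^2\lambda_2},\qquad c_0=\frac{\alpha_1}{2000\,\alpha_2\sqrt n\,\chi^2}.$$
Let $\Lambda$ bound the norm of the strictly lower triangular part of the Gram matrix $[\psi(t)^\top\psi(s)]$ of every window in Assumption 3. For orthonormal sweeps and $k=1$ we can take $\Lambda=0$.

We can always take $\Lambda=\alpha_2\lceil\log_2N\rceil$. Indeed, repeated halving splits the triangle into $\lceil\log_2N\rceil$ pieces, each a direct sum of submatrices of a Gram matrix of norm at most $\alpha_2$. This estimate is familiar from the analysis of Kaczmarz methods [16].

**Theorem 1.** Let Assumptions 1–3 hold, and let $q$ have type $(\delta,\Delta)$ with $\Delta\le\delta/P$. Use either the held form with $\kappa_0=1/\alpha_2$ or, if $\delta\Lambda^2\le1$, the original form with $\kappa_0=1/2$. Take $g_0\ge\|x^*\|$,
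$$\gamma=1-\frac{c_0\,\delta}{N},$$
and $\alpha,\eta$ as in (7). Then, for all $i$ and $t$,
$$\|x^i(t)-x^*\|+\|x^i(t)-\sigma^i(t)\|\le5\sqrt n\,\chi\,g_0\gamma^t.\tag{3}$$

The proof is in Appendix B. Exact messages, $q(z)=z$, have type $(1,0)$. So $\delta$ is the factor that quantization costs in this guarantee.

### 4.2 Provable Bit Rates: A Second Exponential Reduction

**Theorem 2.** Under Assumptions 1–3, Theorem 1 applies to the held form with

(a) $\delta\ge P^{-1/(M-1)}$, using a hyperbolic quantizer with any $M\ge2$ levels;

(b) $\delta\ge\frac18\min\{1,4^m/P\}$, using a multiple of $q_m$ with any $m\ge1$.

It applies to the original form with each right-hand side replaced by its minimum with $(2\Lambda)^{-2}$.

The proof is in Appendix C. The multiple in (b) can be absorbed into $\kappa_0$. In particular, PBA-TEQ itself converges linearly with **one bit** per transmission.

In the held form, $M\ge1+\log_2P$ gives $\delta\ge1/2$, which takes $\log_2\log_2D+\mathcal O(1)$ bits. The extra restriction on the original form costs nothing for orthonormal sweeps, or when $M$ is fixed and $d$ is large. In general it costs at most a factor $\mathcal O(\log^2D)$.

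### 4.3 Lower Bounds

We first allow much more freedom than Algorithm 1 has.

**Definition 3.** An *$M$-ary tracker* for a target $x^*$ starts from $\sigma(0)=0$. In round $t$ it chooses a nonempty set $V_t$ of at most $M$ reals, as any function of $x^*$ and $\psi(0),\dots,\psi(t-1)$. It then sees $\psi(t)$, chooses $v\in V_t$, and sets $\sigma(t+1)=\sigma(t)+v\psi(t)$. The tracker is *uniform* if $M=2^m$ and each $V_t$ is a multiple of $\{\pm1,\pm3,\dots,\pm(M-1)\}$.

For a given game, each $\sigma^i$ in Algorithm 1 is an $M$-ary tracker. It remains one if the quantizer, the scale and the update of $x^i$ are replaced by arbitrary causal rules, provided the levels are fixed before the current direction is used.

Define
$$\rho_1=0,\qquad\rho_2=\frac1M,\qquad\rho_{j+1}=\frac{\rho_j}{\tanh(M\operatorname{artanh}\rho_j)}\quad(j\ge2).\tag{4}$$

**Theorem 3.** Let $D,M\ge2$.

(a) For every $M$-ary tracker there is a sequence of orthonormal sweeps such that
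$$\|\sigma(lD)-x^*\|\ge\rho_D^{\,l}\,\|x^*\|\qquad\text{for all }l\ge0.$$
The factor $\rho_D$ is exact: some $M$-ary tracker satisfies the reverse inequality for all orthonormal sweeps.

(b) We have
$$\rho_D\ge\frac{1-D^{-1/(M-1)}}{1+D^{-1/(M-1)}}.$$
For fixed $M$ and $D\to\infty$, $\;1-\rho_D\sim2\big((M-1)D\big)^{-1/(M-1)}$.

(c) For uniform trackers, the lower bound in (a) holds with $\rho_{\rm u}=\max\{0,1-8M^2/D\}^{1/2}$ in place of $\rho_D$.

The proof is in Appendix D. Theorem 3 concerns the decoded estimates and adversarial directions. The next result concerns the agents' own estimates and random directions.

**Theorem 4.** Let Assumptions 1 and 2 hold and let $x^*\ne0$. Fix any $M$-level design, which may depend on the game. Put $\rho=\rho_D$; if $q=q_m$, one may also take $\rho=\rho_{\rm u}$. If the sweeps are independent Haar-distributed orthonormal bases, then almost surely
$$\limsup_{t\to\infty}\ \max_i\|x^i(t)-x^*\|^{1/t}\ \ge\ \begin{cases}\gamma,&\gamma^D\ge\rho,\\ 1,&\gamma^D<\rho.\end{cases}$$
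In both cases the convergence factor is at least $\rho^{1/D}$.

The proof is in Appendix E.

**Remark 1.** Theorem 4 holds simultaneously for any countable family of designs. So, for a given game and almost every sequence of sweeps, no design with rational data beats the bound, even if it is chosen with knowledge of the whole sequence. The statement is asymptotic. With random directions, a design that shrinks its scale too quickly may run for a very long time before it fails.

### 4.4 The Optimal Bit Rates

**Corollary 1.** In the setting of Section 2.3, there is $c>0$, independent of $d$, $M$ and $m$, such that
$$\begin{aligned}c\,D^{-M/(M-1)}&\le1-\gamma^*(d,M)\le3\,D^{-M/(M-1)}&&\text{for }2\le M\le1+\log_2D,\\ c\,4^m/D^2&\le1-\gamma_{\rm u}^*(d,m)\le8\cdot4^m/D^2&&\text{for }4\le4^m\le D/16.\end{aligned}$$
Moreover, as $d\to\infty$:

- $1-\gamma^*(d,2^m)=\Omega(1/D)$ if and only if $m\ge\log_2\log_2D-\mathcal O(1)$;
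- $1-\gamma_{\rm u}^*(d,m)=\Omega(1/D)$ if and only if $m\ge\frac12\log_2D-\mathcal O(1)$.

*Proof.* Since $P/D\ge1$ is fixed, Theorems 1 and 2 give $1-\gamma^*\ge cD^{-M/(M-1)}$ and $1-\gamma_{\rm u}^*\ge c\min\{1,4^m/D\}/D$ for all $M$ and $m$.

For the other direction, apply Theorem 4 and $1-\rho^{1/D}\le D^{-1}\ln(1/\rho)$. Then use Theorem 3 together with $\ln\frac{1+s}{1-s}\le3s$ and $\ln\frac1{1-s}\le2s$, valid for $0\le s\le1/2$. The two thresholds follow from these estimates. ∎

**Table 1.** Rates guaranteed over all persistently exciting directions, in the setting of Section 2.3. The last row is up to an additive constant.

| Quantizer | Uniform | Best possible |
|---|---|---|
| Bits for linear convergence | $1$ | $1$ |
| Order of $1-\gamma$ below the threshold | $4^m/D^2$ | $D^{-2^m/(2^m-1)}$ |
| Bits for $1-\gamma=\Omega(1/D)$ | $\frac12\log_2D$ | $\log_2\log_2D$ |

With one, two and three bits, the optimal number of rounds per digit of accuracy thus has order $D^2$, $D^{4/3}$ and $D^{8/7}$.

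The lower bounds cannot be extended to every individual sequence of directions. The following result shows this, using Kashin's theorem as in [18].

**Proposition 1.** Under Assumptions 1 and 2, there is a $2D$-periodic sequence of orthonormal sweeps, depending only on $D$, for which the held form with one bit and $g_0\ge\|x^*\|$ satisfies (3) with $1-\gamma=c'/(\sqrt n\,\chi^2D)$. Here $c'>0$ is an absolute constant.

The proof is in Appendix C.

## 5 Conclusion

For a fixed network and condition number, we have determined the speed that scalarized NE seeking of the form (1) can guarantee from persistent excitation alone. One bit gives linear convergence. The order $1/D$ requires $\log_2\log_2D$ bits with the best quantizer and $\frac12\log_2D$ bits with the uniform one. We have not optimized the dependence on $n$, the graph or the condition number. It also remains open whether the original form matches the held form for all admissible directions when $M$ is close to $\log_2D$.

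## Appendices

### A Proof of Lemma 1

Extend the formulas for $b_j$ and $v_j$ to all integers $j$. Write $\delta=\delta_h$, $\Delta=\Delta_h$, $A=1/\sinh(Mh)$ and $u=(2j-1-M)h$. Then
$$b_{j-1}+b_j=2A\sinh u\cosh h,\qquad b_{j-1}b_j=A^2(\sinh^2u-\sinh^2h).$$
Hence $v_j^2-\delta b_{j-1}b_j=\delta A^2\sinh^2h=\Delta$, which gives the identity
$$\delta z^2-\Delta-(2zv_j-v_j^2)=\delta(z-b_{j-1})(z-b_j).\tag{5}$$

(a) The right-hand side of (5) is nonpositive on $[b_{j-1},b_j]$.

(b) By (5), the equation $2b_jv-v^2=\delta b_j^2-\Delta$ in $v$ has the two roots $v_j<v_{j+1}$. So its left side exceeds its right side exactly when $v\in(v_j,v_{j+1})$. These intervals, for $j=0,\dots,M$, are disjoint, so one of them misses $V$. Take $z=b_j$ for that $j$.

(c) For $|z|\le1$ we have $zq_m(z)\ge z^2/2$ and $q_m(z)^2\le2z^2+2\cdot4^{-m}$. With $q=2\delta q_m$, it follows that
$$2zq-q^2\ge(2\delta-8\delta^2)z^2-8\delta^24^{-m}\ge\delta z^2-8\delta^24^{-m}.\qquad∎$$

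### B Proof of Theorem 1

**Step 1: the unquantized map.** Stack the states as $y_t=[x^1(t);\dots;x^n(t)]$ and $\boldsymbol\sigma_t=[\sigma^1(t);\dots;\sigma^n(t)]$. Put $\bar y=y-\mathbf 1_n\otimes x^*$ and
$$\mathcal L=\mathbf L\otimes I_D,\qquad\mathcal T=\operatorname{blkdiag}(T_1,\dots,T_n),\qquad\mathcal H(y)=[\nabla_1f_1(x^1);\dots;\nabla_nf_n(x^n)].$$
Each $\nabla_if_i$ is $L$-Lipschitz, and therefore so is $\mathcal H$. Define
$$\vartheta=\frac{\lambda_2\mu}{6L^2},\qquad\nu=\frac{\lambda_2\mu^2}{12nL^2},\qquad F(y)=\mathcal Ly+\vartheta\,\mathcal T\mathcal H(y).$$
Note that $\nu\chi=2\lambda_n$. We use the standard restricted monotonicity estimate (cf. [3, 4])
$$\langle F(y),\bar y\rangle\ge\nu\|\bar y\|^2,\qquad\|F(y)\|\le\nu\chi\|\bar y\|.\tag{6}$$
The second bound holds because $F(\mathbf 1_n\otimes x^*)=0$ and $\vartheta L\le\lambda_n$. For the first, write $\bar y=\mathbf 1_n\otimes w+p$ with $p\perp\ker\mathcal L$. Then $\mathcal T^\top\bar y=w+\mathcal T^\top p$ and $\|\mathcal H(y)-H(x^*+w)\|\le L\|p\|$. Hence
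$$\langle\mathcal T\mathcal H(y),\bar y\rangle\ge\mu\|w\|^2-2L\|w\|\|p\|-L\|p\|^2\ge\frac\mu2\|w\|^2-\frac{3L^2}\mu\|p\|^2.$$
Therefore $\langle F(y),\bar y\rangle\ge\nu n\|w\|^2+\frac{\lambda_2}2\|p\|^2\ge\nu\|\bar y\|^2$.

Choose
$$\beta=\frac{\delta\alpha_1}{\alpha_2},\qquad\varepsilon=\frac\beta{100},\qquad\alpha=\frac{\varepsilon}{5\nu\sqrt n\,\chi^2N},\qquad\eta=\alpha\vartheta.\tag{7}$$
Then $\varepsilon\le1/100$, $N\Delta\le2\varepsilon$, $\gamma=1-\alpha\nu/4$, $\gamma^N\ge1-\varepsilon$ and $\alpha\nu\chi^2\le1$.

**Step 2: one window.** Fix an agent, and write $e_t=x^i(t)-\sigma^i(t)$ and $d_t=x^i(t+1)-x^i(t)$.

**Lemma 2.** Let $T$ be a multiple of $N$ and let $T<t\le T+N$. Suppose that $\|e_T\|\le g_T/2$ and that $\|d_s\|\le\varepsilon g_T/N$ for $T\le s<t$. Then $\|e_t\|\le g_t$. If $t=T+N$, then $\|e_t\|\le g_t/2$.

*Proof.* Rescale so that $g_T=1$. Then $1-\varepsilon\le g_s\le1$ for $T\le s\le T+N$. It suffices to prove
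$$\|e_t\|^2\le\|e_T\|^2+5\varepsilon,\qquad\text{and}\qquad\|e_t\|^2\le(1-\beta/4)\|e_T\|^2+5\varepsilon\ \text{ if }t=T+N.\tag{8}$$
Indeed, $\frac14+5\varepsilon\le(1-\varepsilon)^2$ and $\frac14(1-25\varepsilon)+5\varepsilon\le\frac14(1-\varepsilon)^2$. Unmarked sums below run over $T\le s<t$.

*Held form.* Put $z_s=\psi(s)^\top e_T$. The upper bound in Assumption 3 gives
$$\Big\|e_T-\frac1{\alpha_2}\sum q(z_s)\psi(s)\Big\|^2\le\|e_T\|^2-\frac1{\alpha_2}\sum\big(2z_sq(z_s)-q(z_s)^2\big).\tag{9}$$
By (2), this is at most $\|e_T\|^2-\frac\delta{\alpha_2}\sum z_s^2+2\varepsilon\le1$. We obtain $e_t$ by adding $\sum d_s$, which raises the squared norm by at most $3\varepsilon$. Over a full window, $\sum z_s^2\ge\alpha_1\|e_T\|^2$. This proves (8).

*Original form.* By induction on $t$, we may assume $\|e_s\|\le g_s$ for $T\le s<t$. Put $z_s=\psi(s)^\top e_s$ and $a_s=\frac12g_s\,q(z_s/g_s)$, so that $e_{s+1}=e_s-a_s\psi(s)+d_s$. By (2), $2z_sa_s-2a_s^2\ge\frac12(\delta z_s^2-\Delta)$. Hence
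$$\|e_s-a_s\psi(s)\|^2\le\|e_s\|^2-\frac\delta2z_s^2-a_s^2+\frac\Delta2\le1+\varepsilon.$$
Adding $d_s$ raises the squared norm by at most $3\varepsilon/N$. Summing gives
$$\|e_t\|^2\le\|e_T\|^2-S+4\varepsilon,\qquad S=\sum\Big(\frac\delta2z_s^2+a_s^2\Big).$$
This is the first part of (8). Now let $t=T+N$. We have
$$\psi(s)^\top e_T=z_s+\sum_{T\le r<s}\psi(s)^\top\psi(r)\,a_r-\sum_{T\le r<s}\psi(s)^\top d_r.$$
Take Euclidean norms over $s$. Each $d_r$ contributes at most $\sqrt{\alpha_2}\|d_r\|$, so
$$\sqrt{\alpha_1}\|e_T\|\le\|z\|+\Lambda\|a\|+\sqrt{\alpha_2}\,\varepsilon.$$
By Cauchy–Schwarz, $\delta\Lambda^2\le1$ and $\alpha_2\ge1$,
$$\alpha_1\|e_T\|^2\le\Big(\frac2\delta+\Lambda^2+\alpha_2\varepsilon\Big)(S+\varepsilon)\le\frac{4\alpha_2}\delta(S+\varepsilon).$$
Thus $S\ge\frac\beta4\|e_T\|^2-\varepsilon$, which gives the second part of (8). ∎

**Step 3: the closed loop.** We prove by induction that
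$$\|\bar y_t\|\le4\sqrt n\,\chi g_t,\qquad\|x^i(t)-\sigma^i(t)\|\le g_t\ \text{ for all }i,$$
with $g_t/2$ in the last bound when $N$ divides $t$. These bounds imply (3), and they hold at $t=0$.

Suppose they hold up to time $t$. The update (1) reads
$$y_{s+1}=y_s-\alpha F(y_s)+\alpha\mathcal L(y_s-\boldsymbol\sigma_s).$$
So, for $s\le t$,
$$\|y_{s+1}-y_s\|\le\alpha\nu\chi(4\sqrt n\,\chi+\sqrt n)\,g_s\le\varepsilon g_s/N.$$
Lemma 2, with $T=N\lfloor t/N\rfloor$, gives the bounds on $x^i(t+1)-\sigma^i(t+1)$.

By (6) and $\alpha\nu\chi^2\le1$, we have $\|\bar y_t-\alpha F(y_t)\|\le(1-\alpha\nu/2)\|\bar y_t\|$. Therefore
$$\|\bar y_{t+1}\|\le(1-\alpha\nu/2)\,4\sqrt n\,\chi g_t+\alpha\nu\chi\sqrt n\,g_t=4\sqrt n\,\chi g_{t+1}.\qquad∎$$

### C Proofs of Theorem 2 and Proposition 1

*Theorem 2.* For the hyperbolic quantizer,
$$\frac{\Delta_h}{\delta_h}=\frac{\sinh^2h}{\sinh^2(Mh)}\le e^{-2(M-1)h},\qquad e^{-2h}\le\delta_h\le4e^{-2h}.$$
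For the held form, take $h=\frac{\ln P}{2(M-1)}$. For the original form, take the larger of this value and $\ln(2\Lambda)$, where $\ln0=-\infty$. This proves (a).

By Lemma 1(c), the quantizer $2\delta q_m$ satisfies $\Delta\le\delta/P$ whenever $\delta\le\frac18\min\{1,4^m/P\}$. This proves (b) for both forms. ∎

*Proposition 1.* Kashin's theorem [17] provides an absolute constant $c_1\in(0,1]$ and, for every $D$, an orthogonal matrix $U$ such that
$$\|e\|_1+\|Ue\|_1\ge c_1\sqrt{2D}\,\|e\|\qquad\text{for all }e\in\mathbb R^D.$$
Alternate the standard basis with the rows of $U$, so that $N=2D$ and $\alpha_1=\alpha_2=2$. Let $q(z)=a$ for $z>0$ and $q(z)=-a$ otherwise, where $a=c_1/(50\sqrt N)$. Use (7) with $\beta=c_1^2/50$, and put $\kappa_0=1/2$ and $\gamma=1-\alpha\nu/4$.

Then $Na^2=2\varepsilon$, so the right-hand side of (9) is at most $\|e_T\|^2-a\sum|z_s|+2\varepsilon$. Over a full window, $a\sum|z_s|\ge\beta\|e_T\|\ge\beta\|e_T\|^2$. Thus (8) holds, and the rest of Appendix B applies unchanged. ∎

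### D Proof of Theorem 3

Consider numbers $R_1,\dots,R_D\in[0,1]$ with $R_1=0$, and the following property of a finite set $V$:
$$\max_{|z|\le1}\big[\operatorname{dist}(z,V)^2+R_j(1-z^2)\big]\ge R_{j+1},\qquad1\le j<D.\tag{10}$$

**Lemma 3.** Suppose that every positive multiple of every set $V_t$ of a tracker satisfies (10). Let $E$ and $E'$ be the errors $x^*-\sigma$ at the start and end of a sweep.

(i) The orthonormal basis of the sweep can be chosen so that $\|E'\|^2\ge R_D\|E\|^2$.

(ii) For each $R<R_D$ there is $p>0$ such that, whatever the earlier sweeps were, an independent Haar basis gives $\|E'\|^2\ge R\|E\|^2$ with probability at least $p$.

*Proof.* During the sweep, let $W$ be the orthogonal complement of the directions already used in it. Write the current error as $u+w$, with $u\perp W$ and $w\in W$. Define
$$\Pi=\|u\|^2+R_{\dim W}\|w\|^2.$$
Initially $\Pi=R_D\|E\|^2$. When $\dim W=1$, we have $\Pi=\|u\|^2\le\|E'\|^2$.

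Let $\dim W=j+1\ge2$. If $w=0$, no step along a direction in $W$ can decrease $\Pi$. Otherwise, a step $v$ along a unit vector $\psi\in W$ with $\psi^\top w=z\|w\|$ changes $\Pi$ to
$$\|u\|^2+\|w\|^2\Big[\Big(z-\frac v{\|w\|}\Big)^2+R_j(1-z^2)\Big].\tag{11}$$
Every $z\in[-1,1]$ can be realized, since $\dim W\ge2$. Choose a maximizer $z^*$ in (10) for the set $V=V_t/\|w\|$. Then $\Pi$ does not decrease, which proves (i).

For (ii), the function $\min\{\operatorname{dist}(z,V),1\}^2+R_j(1-z^2)$ is $4$-Lipschitz on $[-1,1]$ and is at least $R_{j+1}$ at $z^*$. Also $\|w\|\le\|E\|$, because $w$ is the projection of $E$ onto $W$. So if $|z-z^*|\le(R_D-R)/(4D)$ at every step, the total decrease of $\Pi$ is at most $(R_D-R)\|E\|^2$.

Given the past, the next direction is uniform on the unit sphere of $W$. The conditional probability of each of these events is therefore bounded below, uniformly in $z^*\in[-1,1]$ and $2\le\dim W\le D$. ∎

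*Proof of Theorem 3(a).* Take $R_j=\rho_j^2$. For $j=1$, (10) says that $M$ points cannot cover $[-1,1]$ with radius less than $1/M$. Equality holds for the midpoints of $M$ equal cells.

For $j\ge2$, let $h=\operatorname{artanh}\rho_j$. Then $R_j=1-\delta_h$, and
$$(z-v)^2+R_j(1-z^2)=R_j+\delta_hz^2-(2zv-v^2).$$
By Lemma 1(b), the left side of (10) is at least
$$R_j+\Delta_h=\frac{\tanh^2h}{\tanh^2(Mh)}=R_{j+1}.$$
By Lemma 1(a), equality holds for the hyperbolic levels. Applying Lemma 3(i) to successive sweeps proves the lower bound.

For the reverse inequality, let the tracker use $\|w\|$ times the set that gives equality in (10), and choose the level nearest to $\psi^\top w$. By (11), $\Pi$ never increases. In the last step of the sweep it uses $\{\pm\|w\|\}$ and cancels $w$. Then $\|E'\|^2=\Pi\le\rho_D^2\|E\|^2$.

*Proof of (b).* For $j\ge2$, put $h_j=\operatorname{artanh}\rho_j$ and $X_j=e^{2(M-1)h_j}$. Recursion (4) is equivalent to
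$$e^{2h_{j+1}}=\frac{\sinh((M+1)h_j)}{\sinh((M-1)h_j)},\qquad\text{that is,}\qquad X_{j+1}=X_j\Big(1+\frac{1-e^{-4h_j}}{X_j-1}\Big)^{M-1}.\tag{12}$$
Bernoulli's inequality and $1-1/X_j\le(M-1)(1-e^{-2h_j})$ give
$$X_{j+1}\ge X_j+(M-1)\frac{1-e^{-4h_j}}{1-1/X_j}\ge X_j+1.$$
Since $X_2=(1+\frac2{M-1})^{M-1}\ge3$, we get $X_D\ge D$. The first claim follows from
$$\rho_D=\frac{1-X_D^{-1/(M-1)}}{1+X_D^{-1/(M-1)}}.$$
For fixed $M$, both $X_j$ and $h_j$ tend to infinity, so (12) gives $X_{j+1}-X_j\to M-1$. Hence $X_D\sim(M-1)D$, which is the second claim.

*Proof of (c).* Take $R_j=\max\{0,1-8M^2/j\}$ and $V=a\{\pm1,\pm3,\dots,\pm(M-1)\}$ with $a\ge0$. We check (10), and may assume $R_{j+1}>0$.

- If $a\le4M/(j+1)$, take $z=1$. For every $v\in V$ we have $(1-v)^2\ge1-2Ma\ge R_{j+1}$.
- Otherwise take $z=0$. Then $\operatorname{dist}(0,V)^2=a^2\ge\frac{8M^2}{j(j+1)}\ge R_{j+1}-R_j$.

Lemma 3(i) completes the proof. ∎

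### E Proof of Theorem 4

We use the stacked notation of Appendix B. The positive constants $c,C,B$ may depend on the game, the graph and the design. In both forms, $g_t\le g_\tau\le\gamma^{-N}g_t$.

**Step 1: there are no exact hits.** Choose $b$ with $x_b^*\ne0$, and an agent $a\ne b$. Every $\sigma^i(t)$ has the form $\sum_{s<t}c_s\psi(s)$, where the coefficient vector lies in a finite set that does not depend on $\psi$. Block $b$ of $x^a(t)$, denoted $x^a_b(t)$, receives no gradient term. It is therefore block $b$ of a sum of the same kind.

For fixed coefficients, the law of such a sum is rotation invariant. Since $D\ge2$, a given coordinate takes a given nonzero value with probability zero. So, almost surely,
$$\sigma^1(t)\ne x^*\quad\text{and}\quad x^a_b(t)\ne x^*_b\qquad\text{for all }t.\tag{13}$$
We work on this event.

**Step 2: convergence forces the messages to differ infinitely often.** By (1),
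$$\|\mathcal L\boldsymbol\sigma_t\|\le C(\|\bar y_t\|+\|\bar y_{t+1}\|).\tag{14}$$
Suppose that $\bar y_t\to0$ and that $q^1(t)=\dots=q^n(t)$ for all large $t$. Then $\mathcal L\boldsymbol\sigma_t$ is eventually constant, and by (14) this constant is zero. So $x_b^a(t)$ is eventually constant and equal to $x_b^*$, contrary to (13).

Thus $\bar y_t\to0$ forces the messages to differ in infinitely many rounds. In each such round, $\|\mathcal L\boldsymbol\sigma_{t+1}-\mathcal L\boldsymbol\sigma_t\|\ge c\gamma^t$. By (14), $\bar y_t$ is not $o(\gamma^t)$. This proves $\limsup_t\|\bar y_t\|^{1/t}\ge\gamma$, which is the first case. From now on assume $\gamma^D<\rho$.

**Step 3: the decoded estimate has the wrong limit.** Put $E(t)=x^*-\sigma^1(t)$ and $\xi_l=\|E(lD)\|/\gamma^{lD}$. Since $q$ is bounded, $E(t)$ has a limit $E_\infty$, and $\|E(t)-E_\infty\|\le B\gamma^t$ for a deterministic $B$. So $E_\infty\ne0$ on the event $\mathcal A=\{\xi_l>B\text{ for some }l\}$. We show that $\mathcal A$ has probability one.

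Fix $\rho'\in(\gamma^D,\rho)$, and let $\mathcal F_l$ be generated by the first $l$ sweeps. By Lemma 3(ii),
$$\Pr\big(\xi_{l+1}\ge\rho'\gamma^{-D}\xi_l\mid\mathcal F_l\big)\ge p>0.$$
Iterating, we see that for each $\zeta>0$ the probability $\Pr(\mathcal A\mid\mathcal F_l)$ is bounded below on $\{\xi_l\ge\zeta\}$ by a positive number independent of $l$. By Lévy's zero–one law, $\Pr(\mathcal A\mid\mathcal F_l)\to0$ almost surely outside $\mathcal A$. Hence $\xi_l\to0$ almost surely outside $\mathcal A$.

The directions in a sweep are orthonormal and $q$ has finitely many values. Therefore $\|E((l+1)D)-E(lD)\|$ is either zero or at least $c\gamma^{lD}$. If $\xi_l\to0$, then $E(lD)$ is eventually constant, and so eventually zero. This contradicts (13). Thus $E_\infty\ne0$ almost surely.

**Step 4: all quantizers saturate together.** Let $T=D\lfloor t/D\rfloor$. The vector $\psi(t)$ is uniform on the sphere and independent of $E(T)$. Hence
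$$\Pr\big(|\psi(t)^\top E(T)|<t^{-2}\|E(T)\|\big)\le Ct^{-2}.$$
By the Borel–Cantelli lemma and Step 3, almost surely $|\psi(t)^\top E_\infty|\ge\frac12t^{-2}\|E_\infty\|$ for all large $t$.

Suppose that $\limsup_t\|\bar y_t\|^{1/t}<1$. By (14) and connectivity, every $x^i(t)-\sigma^i(t)$ converges to $E_\infty$ at a geometric rate. For large $t$, the $n$ quantizer inputs therefore have the same sign and have magnitude at least $\frac14t^{-2}\|E_\infty\|/g_\tau$, which tends to infinity.

They then lie in the same unbounded cell of $q$, so all messages agree for all large $t$. This contradicts Step 2. Hence $\limsup_t\|\bar y_t\|^{1/t}\ge1$ almost surely. ∎
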